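# The Chvátal rank of polytopes in the 0/1 cube and the discrepancy of their minimal points

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P\subseteq[0,1]^n$ be a polytope whose set $S$ of integral points is nonempty. Its Chvátal rank is known to be $O(n^2)$, and this order is attained. We sharpen the bound to $O(n+d\lambda)$. Here $d$ is the dimension of the integer hull, and $\lambda\le\max\{1,d\}$ measures the hereditary discrepancy of those points of $S$ that are minimal as seen from a vertex of the cube. In particular, the rank is $O(sn)$ if each point of $S$ has at most $s\ge1$ neighbours in the cube outside $S$. It is $O(n^{3/2-1/(2v)})$ if $S$ has VC-dimension at most $v$, for fixed $v\ge2$. For all $n\ge2$ and $1\le h\le n$, the largest rank among polytopes with $\lambda\le h$ is $\Theta(hn)$.

## 1. Introduction

If $c\in\mathbb Z^n$ and $c^Tx\ge\delta$ holds on a polytope $P$, then the cutting plane $c^Tx\ge\lceil\delta\rceil$ holds on the integer hull $P_I=\operatorname{conv}(P\cap\mathbb Z^n)$. Imposing all cutting planes gives the elementary closure $P'$, and doing this $t$ times gives $P^{(t)}$. Chvátal [3] proved that $P^{(t)}=P_I$ for some $t$. The least such $t$ is the Chvátal rank of $P$.

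For $P\subseteq[0,1]^n$, Bockmayr, Eisenbrand, Hartmann and Schulz [2] bounded the rank by $O(n^3\log n)$, and by $n$ if $P_I=\emptyset$. Eisenbrand and Schulz [6] obtained $O(n^2\log n)$, and Del Pia [4] recently obtained $O(n^2)$. By a construction of Rothvoß and Sanità [9], no bound in $n$ alone has smaller order.

Some bounds use the structure of $S=P\cap\mathbb Z^n$ or of $P$. The *notch* $p$ of a nonempty $S$ is the least number such that every $p$-dimensional face of the cube meets $S$. Thus $p\le n$. Benchetrit, Fiorini, Huynh and Weltge [1] bounded the rank by $p$ plus a term that measures the size of the facet coefficients of $P_I$. Eisenbrand, Fiorini, Rohwedder and Wei [5, Lemma 9] showed that if $\sum_i x_i\le k$ on $P$, then a valid inequality $c^Tx\le\delta$ with $0\ne c\in\mathbb Z^n_+$ is reached in $O(k^2+k\log\|c\|_\infty)$ iterations.

We prove that every polytope $P\subseteq[0,1]^n$ with $S\neq\emptyset$ has rank at most
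$$2p+338\,(d+1)\,\lambda,\qquad d=\dim P_I .$$
The number $\lambda$ is defined in Section 2. For a covering problem it is the hereditary discrepancy of the differences of the minimal covers, or $1$ if there is only one minimal cover. Since $\lambda\le n$, the bound contains the $O(n^2)$ theorem, and it has smaller order whenever $\lambda=o(n)$. We claim no improvement of the constant factor when $\lambda$ is of order $n$.

The parameter can be small even if $S$ is huge, has linear notch, and contains points with many ones. For example, let $S$ consist of the edge sets of the complete graph on $N$ nodes that connect a given set of terminals. Every relaxation of $S$ in the cube then has rank $O(N^3)$, where the quadratic bound gives $O(N^4)$.

Section 2 collects definitions and a rounding lemma of Lovász, Spencer and Vesztergombi [7]. Section 3 reduces the problem to a simpler procedure that tightens inequalities one unit at a time. Section 4 proves the upper bound. As in [2,6], we approach a facet normal through integral vectors of increasing length. Following Del Pia [4], we choose each scaling factor freely within a window, so that the approximation errors have a small sum. The new difficulty is that we control these errors only on the minimal points of $S$, and even $P_I$ may contain points far from their convex hull. We therefore carry along a second family of inequalities that transfers the control to fractional points. It has to be renewed at most once per coordinate. Section 5 shows that the bound is tight.

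## 2. Preliminaries

The elementary closure is monotone under inclusion and maps rational polytopes to rational polytopes. We also use the following fact [10, Section 23.1].

**Lemma 1.** *If $F$ is a face of a rational polytope $P$, then $F^{(t)}=P^{(t)}\cap F$ for all $t$.*

For nonempty $X\subseteq\{0,1\}^n$ and $e\in\mathbb R^n$, put
$$\|e\|_X=\max_{y,y'\in X}e^T(y-y'),\qquad \operatorname{hd}(X)=\max_{I\subseteq\{1,\dots,n\}}\ \min_{\chi\in\{-1,1\}^I}\|\chi\|_X,$$
where $\chi$ is extended by zeros. Then $\|\cdot\|_X$ is a seminorm with $\|e\|_X\le\|e\|_1$. The integer $\operatorname{hd}(X)$ is at most twice the usual hereditary discrepancy of the set system $X$, and it does not increase when points are removed from $X$.

Let $\emptyset\ne S\subseteq\{0,1\}^n$ and $z\in\{0,1\}^n$. A point $y\in S$ is *minimal as seen from $z$* if the smallest face of the cube containing $y$ and $z$ contains no other point of $S$. Let $S_z$ be the set of these points, and define
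$$\lambda=\lambda(S)=\max\Big\{1,\ \max_z\operatorname{hd}(S_z)\Big\}.$$

We use two further parameters.

- The *sensitivity* $s$ is the largest number of neighbours outside $S$ that a point of $S$ has in the cube.
- The number $\iota$ is the largest dimension of a face of the cube that contains exactly one point of $S$. If this dimension is $0$, we put $\iota=1$.

As before, $p$ is the notch and $d=\dim\operatorname{conv}S$. Complementing a variable, $x_i\mapsto1-x_i$, commutes with the elementary closure and preserves $\lambda,s,\iota,p$ and $d$.

**Lemma 2.**

(a) $\lambda\le\max\{1,d\}$.

(b) $\lambda\le2\iota$, *and* $\iota\le\max\{1,\min\{s,p\}\}$.

(c) *If $S$ is closed upwards and $Y$ is its set of minimal members, then $\lambda=\max\{1,\operatorname{hd}(Y)\}$.*

**Proof.** (a) Fix $I$. A vertex of the polytope $\{\chi\in[-1,1]^I:\|\chi\|_S=0\}$ has at most $d$ entries different from $\pm1$. Rounding these to the nearest sign gives $\|\chi\|_S\le d$.

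(b) A point of $S_z$ differs from $z$ in at most $\iota$ coordinates, so $\operatorname{hd}(S_z)\le2\iota$. Suppose that a face of dimension $k\ge1$ contains exactly one point of $S$. This point has $k$ neighbours outside $S$, and some facet of the face misses $S$. Hence $k\le s$ and $k\le p$.

(c) We have $S_0=Y$. Let $x\in S_z$, and choose $y\in Y$ with $y\le x$. The coordinatewise maximum $y\vee z$ lies in $S$ and in the smallest face containing $x$ and $z$, so $x=y\vee z$. Thus $S_z$ arises from a subset of $Y$ by making some coordinates constant, and $\operatorname{hd}(S_z)\le\operatorname{hd}(Y)$. ∎

From here to the end of Section 4, $X=S_0$ is the set of coordinatewise minimal points of $S$. An inequality $b^Tx\ge\beta$ with $b\ge0$ holds on $S$ as soon as it holds on $X$. We measure errors in the norm
$$N(e)=\max\{\|e\|_\infty,\ \|e\|_X/\lambda\},$$
which satisfies $N(e)\le\|e\|_1$. The next lemma, and the determinant estimate in the proof after it, are arguments of [7].

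**Lemma 3.** *Every $v\in\mathbb R^n$ is a convex combination of integral vectors $b$ with $N(b-v)\le1$ and $\operatorname{supp}b\subseteq\operatorname{supp}v$. If $v\ge0$, then all such $b$ are nonnegative.*

**Proof.** Let $v\in2^{-j}\mathbb Z^n$ with $j\ge1$, and let $I=\{i:v_i\notin2^{1-j}\mathbb Z\}$. Choose $\chi\in\{-1,1\}^I$ with $N(\chi)\le1$. Then $v$ is the midpoint of the two points $v\pm2^{-j}\chi\in2^{1-j}\mathbb Z^n$. Repeating this proves the first claim for dyadic $v$, since $\sum_{j\ge1}2^{-j}=1$.

A general $v$ is a limit of dyadic vectors with the same support. Only finitely many integral vectors occur in their representations, so the claim follows by passing to a subsequence. Finally, $v_i>0$ implies $b_i>-1$, and $v_i=0$ implies $b_i=0$. ∎

**Lemma 4.** *Each facet of $\operatorname{conv}(X)+\mathbb R^n_+$ is defined by an inequality $c^Tx\ge\delta$ with $c\in\mathbb Z^n_+$ such that*
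$$m:=|\operatorname{supp}c|\le d+1\qquad\text{and}\qquad\|c\|_\infty\le(2\lambda)^{m-1}.$$

**Proof.** The polyhedron is full-dimensional, and its facet normals are nonnegative. A facet with normal $c$ is the sum of the convex hull of its points in $X$ and the cone of the unit vectors outside $\operatorname{supp}c$. So the differences of these points, restricted to $\operatorname{supp}c$, span a space of dimension $m-1$. This gives $m-1\le d$.

If $m=1$, take $c$ to be a unit vector. Otherwise, form an $(m-1)\times m$ matrix from linearly independent restricted differences. By Cramer's rule, we can scale $c$ so that its nonzero entries are the absolute values of the maximal minors. Let $B$ be a nonsingular submatrix of order $m-1$. By Lemma 3, the integral translates of $\{e\in\mathbb R^{m-1}:\|Be\|_\infty\le\lambda\}$ cover $\mathbb R^{m-1}$. The volume $(2\lambda)^{m-1}/|\det B|$ of this set is therefore at least $1$. ∎

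## 3. Inequalities that are violated by at most one

Let $K_0=[0,1]^n$. We obtain $K_{t+1}$ from $K_t$ by adding every inequality $b^Tx\ge\beta$, with $b\in\mathbb Z^n_+$ and $\beta\in\mathbb Z$, that holds on $S$ and for which $b^Tx\ge\beta-1$ holds on $K_t$. We call this one *step*.

After an initial delay, two Chvátal–Gomory iterations suffice for each step. The two-iteration argument comes from [6]. Its restriction to the faces $x_i=1$ appears in [5].

**Lemma 5.** *Let $P\subseteq[0,1]^n$ be a rational polytope with $P\cap\mathbb Z^n=S\ne\emptyset$. Then $P^{(2t+2p)}\subseteq K_t$ for all $t\ge0$.*

**Proof.** For $I\subseteq\{1,\dots,n\}$, let $F_I=\{x\in P:x_i=1\text{ for }i\in I\}$, and let $\mathbf 1_I$ be the incidence vector of $I$. We show by induction on $t+r$ that
$$F_I^{(2t+2r)}\subseteq K_t\qquad\text{whenever } r\ge0\text{ and }|I|\ge p-r .$$
The lemma is the case $I=\emptyset$, $r=p$.

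The claim is trivial for $t=0$. It also holds if $\mathbf 1_I\ge y$ for some $y\in S$, because then $x\ge y$ for all $x\in F_I$. By the definition of $p$, this covers $r=0$. So we may assume $t,r\ge1$ and $\mathbf 1_I\notin P$.

Let $R=F_I^{(2t+2r-2)}$. The induction hypothesis and Lemma 1 give
$$R\subseteq K_{t-1},\qquad R\cap\{x_i=1\}\subseteq K_t\quad(i\notin I).$$
Let $b^Tx\ge\beta$ be one of the inequalities added to $K_{t-1}$. Then $G=R\cap\{b^Tx=\beta-1\}$ is a possibly empty face of $R$, and $x_i<1$ holds on $G$ for every $i\notin I$. Hence $G'\subseteq\{\mathbf 1_I\}\cap P=\emptyset$. By Lemma 1, $b^Tx>\beta-1$ holds on the polytope $R'$. Thus $b^Tx\ge\beta$ holds on $R''$. ∎

**Lemma 6.** *Let $b\in\mathbb Z_+^n$, $\beta\in\mathbb R$ and $g\ge0$. If $b^Tx\ge\beta$ holds on $X$ and $b^Tx\ge\beta-g$ holds on $K_t$, then $b^Tx\ge\beta$ holds on $K_{t+\lfloor g\rfloor+2}$.*

**Proof.** The inequality $b^Tx\ge\lceil\beta\rceil$ holds on $S$. Starting from $\lfloor\beta-g\rfloor$, each step raises the right-hand side by one until $\lceil\beta\rceil$ is reached. This takes fewer than $g+2$ steps. ∎

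## 4. An upper bound in the discrepancy

Fix $0\ne c\in\mathbb Z^n_+$, and let $m=|\operatorname{supp}c|$. Let $M$ be the least integer with $4^M>\|c\|_\infty$. For $k=0,\dots,M$, put
$$\tau_k=4^{k-M},\qquad J_k=\{i:\tau_kc_i\ge1\}.$$
Let $c^k$ agree with $c$ on $J_k$ and vanish elsewhere. Then $\emptyset=J_0\subseteq\dots\subseteq J_M=\operatorname{supp}c$. The best approximation error in the $k$th window is
$$\eta_k=\min\{N(a-\sigma c^k):\ \tau_k\le\sigma\le2\tau_k,\ a\in\mathbb Z^n,\ \operatorname{supp}a\subseteq J_k\}.$$
We have $\eta_0=\eta_M=0$, and $\eta_k\le1$ by Lemma 3. The next lemma adapts Del Pia's count of windows with large $\ell_1$-error [4] to the norm $N$ and the truncated vectors $c^k$.

**Lemma 7.** $\sum_{k=0}^M\eta_k\le6m$.

**Proof.** Let $\theta_k=\tau_k\sum_{i\notin J_k}c_i$. Summing a geometric series for each coordinate gives $\sum_k\theta_k\le4m/3$.

Fix $j\ge2$ and put $q=2^j$. We claim that $B_j=\{k:\eta_k>2\theta_k+2/q\}$ has at most $jm$ elements. Suppose not. For each $A\subseteq B_j$, put $\sigma_A=\frac32\sum_{k\in A}\tau_k$. By Lemma 3, there is an integral $b_A$, supported on $\operatorname{supp}c$, with $N(b_A-q\sigma_Ac)\le1$. Since $2^{|B_j|}>q^m$, there are $A\ne A'$ with $b_A\equiv b_{A'}\pmod q$.

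Let $k$ be the largest index in the symmetric difference of $A$ and $A'$, say $k\in A$. Since $\sum_{l<k}\tau_l<\tau_k/3$, the number $\sigma=\sigma_A-\sigma_{A'}$ lies in $[\tau_k,2\tau_k]$. The vector $a=(b_A-b_{A'})/q$ is integral, and $e=a-\sigma c$ satisfies $N(e)\le2/q\le1/2$. So $a_i$ is a nearest integer to $\sigma c_i$, which gives $|e_i|\le\sigma c_i\le2\tau_kc_i$. Setting the coordinates outside $J_k$ to zero therefore increases $N(e)$ by at most $2\theta_k$. Hence $\eta_k\le2\theta_k+2/q$, contradicting $k\in B_j$.

Every number $\xi\le1$ is at most the sum of $2^{1-j}$ over those $j\ge2$ for which $\xi>2^{1-j}$. Applying this to $\xi=\eta_k-2\theta_k$ yields
$$\sum_k\eta_k\le\frac{8m}3+\sum_{j\ge2}2^{1-j}|B_j|\le\frac{8m}3+3m\le6m.\qquad∎$$

We now turn these approximations into a derivation of the inequality with normal $c$.

**Lemma 8.** *Let $\delta=\min_{y\in S}c^Ty$. Then $c^Tx\ge\delta$ holds on $K_t$ for some*
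$$t\le\min\{167m\lambda+2M,\ 84\,\iota M\}.$$

**Proof.** Fix $y^*\in X$. Write $\bar x=x-y^*$ and $u^+=\max\{u,0\}$, and define
$$\delta_k=\min_{y\in X}(c^k)^T\bar y,\qquad u_k=u_k(x)=(c^k)^T\bar x-\delta_k .$$
We proceed in stages $k=1,\dots,M$. At the end of stage $k$, every point $x$ of the current set $K_t$ will satisfy
$$\tau_ku_k\ge-3\eta_k\lambda\tag{$A_k$}$$
and
$$|e^T\bar x|\le\|e\|_X+\|e\|_\infty(\lambda+\tau_ku_k^+)\quad\text{for all $e$ with }\operatorname{supp}e\subseteq J_k.\tag{$B_k$}$$
For $k=0$ both hold on $K_0$. Since $c^M=c$ and $\eta_M=0$, statement $(A_M)$ is the desired inequality.

*First part of stage $k$.* We establish $(B_k)$ together with
$$\tau_ku_k\ge-\gamma_k,\qquad\text{where }\gamma_k=\begin{cases}12\eta_{k-1}\lambda&\text{if }J_k=J_{k-1},\\ \lambda&\text{otherwise.}\end{cases}\tag{1}$$
If $J_k=J_{k-1}$, then $u_k=u_{k-1}$. In this case $(B_k)$ and (1) follow from $(B_{k-1})$ and $(A_{k-1})$ without any step.

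Suppose that $H=J_k\setminus J_{k-1}$ is nonempty, and let
$$\mu_k=\max_{y,y'\in X}|\{i\in H:y_i+y_i'>0\}|.$$
Points of $X$ have at most $\iota$ ones, so $\mu_k\le\min\{|H|,2\iota\}$. Consider any $b\in\mathbb Z^n_+$ supported on $J_k$ such that $f=b-\tau_kc^k$ satisfies $\|f\|_\infty\le2$. The inequality
$$b^T\bar x\ge\tau_k\delta_k-\|f\|_X\tag{2}$$
holds on $X$. We bound its violation on the current set.

Let $f'$ agree with $f$ on $J_{k-1}$ and vanish elsewhere. For $i\in H$ we have $\tau_kc_i<4$, and hence $0\le b_i\le5$. Consequently, for $x\ge0$,
$$\sum_{i\in H}b_i\bar x_i\ge-5\mu_k,\qquad\|f'\|_X\le\|f\|_X+2\mu_k,\qquad\tau_k\delta_{k-1}\ge\tau_k\delta_k-4\mu_k .$$
Using these estimates, $(B_{k-1})$ and $(A_{k-1})$, we get
$$\begin{aligned}
b^T\bar x&=\tau_k(\delta_{k-1}+u_{k-1})+f'^T\bar x+\sum_{i\in H}b_i\bar x_i\\
&\ge\tau_k\delta_k-\|f\|_X-11\mu_k-2\lambda+\big(4\tau_{k-1}u_{k-1}-2\tau_{k-1}u_{k-1}^+\big)\\
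&\ge\tau_k\delta_k-\|f\|_X-11\mu_k-2\lambda-12\eta_{k-1}\lambda .
\end{aligned}$$
By Lemma 6, all the inequalities (2) hold after at most $12\eta_{k-1}\lambda+2\lambda+11\mu_k+2$ further steps.

Now let $e$ be supported on $J_k$ with $\|e\|_\infty\le1$. The vector $v=\tau_kc^k+e$ is nonnegative by the definition of $J_k$. By Lemma 3, it is a convex combination of vectors $b$ as above, each with $\|f\|_X\le\|e\|_X+\lambda$. The same combination of the inequalities (2) gives
$$\tau_ku_k+e^T\bar x\ge-\|e\|_X-\lambda .$$
The choice $e=0$ gives (1). Applying the inequality to $\pm e$ and scaling gives $(B_k)$.

*Second part of stage $k$.* Let $\sigma$ and $a=\sigma c^k+e$ attain the minimum $N(e)=\eta_k$. Then $a\ge0$, because $\sigma c_i\ge1\ge|e_i|$ on $J_k$. The inequality
$$a^T\bar x\ge\sigma\delta_k-\eta_k\lambda\tag{3}$$
holds on $X$. On the current set, $(B_k)$ gives $|e^T\bar x|\le2\eta_k\lambda+\tau_ku_k^+$. With (1) and $\tau_k\le\sigma\le2\tau_k$, we obtain
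$$a^T\bar x=\sigma\delta_k+\sigma u_k+e^T\bar x\ge\sigma\delta_k-2\gamma_k-2\eta_k\lambda .$$
By Lemma 6, inequality (3) holds after at most $2\gamma_k+\eta_k\lambda+2$ further steps. A remaining point with $u_k<0$ then satisfies
$$\tau_ku_k\ge\sigma u_k\ge-\eta_k\lambda-e^T\bar x\ge-3\eta_k\lambda .$$
This proves $(A_k)$. Statement $(B_k)$ persists because the sets $K_t$ decrease.

*Number of steps.* Stage $k$ takes at most $24\eta_{k-1}\lambda+\eta_k\lambda+2$ steps, plus at most $4\lambda+11\mu_k+2$ more if $J_k\ne J_{k-1}$. The latter case occurs at most $m$ times, and the corresponding numbers $\mu_k$ sum to at most $m$. By Lemma 7, the total is at most
$$150m\lambda+2M+m(4\lambda+13)\le167m\lambda+2M.$$
Also $\eta_k\le1$ and $\lambda,\mu_k\le2\iota$, so each stage takes at most $84\iota$ steps. ∎

The main result follows. Its second bound does not involve the dimension.

**Theorem 9.** *Let $P\subseteq[0,1]^n$ be a polytope with $S=P\cap\mathbb Z^n\ne\emptyset$, and let $d=\dim P_I$. The Chvátal rank of $P$ is at most*
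$$2p+338\,(d+1)\,\lambda=O(n+d\lambda).$$
*If $P_I$ is described by inequalities whose normals are integral with entries of absolute value at most $\Delta\ge1$, then the rank is also at most $2p+168\,\iota\,(1+\log_4\Delta)$.*

**Proof.** As in [2, Section 3], separate each 0/1 point outside $P$ from $P$ by a rational half-space. Together with the cube, these half-spaces define a rational polytope that contains $P$ and has the same integral points. By monotonicity, we may therefore assume that $P$ is rational.

Let $c^Tx\ge\delta$ be one of the inequalities of Lemma 4. Since $\log_2(2\lambda)\le\lambda$ for every integer $\lambda\ge1$,
$$M\le1+\tfrac12(m-1)\log_2(2\lambda)\le m\lambda .$$
By Lemma 8, the inequality holds on $K_t$ for $t=169(d+1)\lambda$. By Lemma 5,
$$P^{(2p+2t)}\subseteq\operatorname{conv}(X)+\mathbb R^n_+ .$$
So $P^{(2p+2t)}$ satisfies every inequality $c^Tx\ge\delta$ with $c\ge0$ that holds on $S$. Any other valid inequality takes this form after complementing some variables, which changes neither $p$ nor $t$. Hence $P^{(2p+2t)}=P_I$.

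For the second bound, complement variables separately for each inequality of the given description. Then apply Lemmas 5 and 8 with $M\le1+\log_4\Delta$. ∎

Every upper bound on discrepancy now yields an upper bound on the rank. We use the following known ones, for set systems on at most $n$ points.

- A system of $T$ sets has discrepancy $O(\sqrt T)$ by Spencer [11], and $O(\sqrt{n\log 2T})$ by a random colouring.
- For fixed $v\ge2$, a system of VC-dimension at most $v$ has discrepancy $O(n^{1/2-1/(2v)})$ by Matoušek [8].
- A system with totally unimodular incidence matrix has discrepancy at most $1$, by the theorem of Ghouila-Houri [10, Theorem 19.3].

These hypotheses are preserved when the ground set is restricted, so the same bounds hold for hereditary discrepancy.

**Corollary 10.** *Let $P\subseteq[0,1]^n$ be a polytope with $S=P\cap\mathbb Z^n\ne\emptyset$. Let $Y=S$, or, if $S$ is closed upwards (downwards), let $Y$ be its set of minimal (maximal) members.*

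(a) *The rank of $P$ is $O(\iota n)$. In particular, for $w\ge1$ it is $O(wn)$ if $S$ has sensitivity at most $w$, or is a union of vertex sets of faces of codimension at most $w$, or is the solution set of $w$ clauses.*

(b) *If $S$ is the union of the vertex sets of $T$ faces of the cube, the rank is $O\big(n\sqrt{\min\{T,\,n\log 2T\}}\big)$.*

(c) *If $Y$ has VC-dimension at most $v$, for fixed $v\ge2$, the rank is $O(n^{3/2-1/(2v)})$.*

(d) *If the matrix whose rows are the points of $Y$ is totally unimodular, the rank is $O(n)$.*

**Proof.** (a) Use Lemma 2(b). A vertex of a face of codimension at most $w$ has at most $w$ neighbours outside that face. A clause satisfied by $y$ is violated by at most one neighbour of $y$. So $s\le w$ in both cases.

(b) Each of the $T$ faces contributes at most one point to $S_z$, namely its vertex closest to $z$. Hence $|S_z|\le T$.

(c), (d) We have $\lambda\le\max\{1,\operatorname{hd}(Y)\}$, either because $S_z\subseteq S$ or by Lemma 2(c). ∎

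## 5. A matching lower bound

We show that the bound $O(\lambda n)$ has the right order throughout the range of $\lambda$. The method is that of Rothvoß and Sanità [9]: random weights are combined with powers of two, and a single fractional point is followed through the closures. To keep $\lambda$ small, we chain many small copies of such a system, so that the procedure must work through them one after another.

Let $m\ge2^{11}$ be a power of two, and let $L=m/8$ and $U=2^L/m$. Write $\langle\alpha\rangle$ for the distance from $\alpha$ to $\mathbb Z$.

**Lemma 11.** *There are $R_1,\dots,R_m\in\{1,\dots,U\}$ such that $\sum_i\langle qR_i/2^L\rangle\ge m/64$ for all integers $q$ with $m\le q\le2^{L-1}$.*

**Proof.** Fix $q$, and let $\alpha=q/2^L\in[1/U,1/2]$. Call $R$ *good* if $\langle\alpha R\rangle\ge1/8$. The integer $r=\lceil1/(4\alpha)\rceil$ satisfies $r\le U/4$ and $1/4\le\alpha r\le3/4$. So one of $R$ and $R+r$ is always good, and at least $(U-r)/2\ge3U/8$ of the numbers $1,\dots,U$ are good.

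Choose the $R_i$ independently and uniformly. By Hoeffding's inequality, the probability that fewer than $m/8$ of them are good is at most $e^{-m/8}$. There are fewer than $2^L<e^{m/8}$ values of $q$, so a suitable choice exists. ∎

A *block* consists of $2L+1+m$ items:

- items $0,\dots,L$ of weights $2^0,\dots,2^L$;
- items $0',\dots,(L-1)'$ of weights $2^0,\dots,2^{L-1}$;
- items $g_1,\dots,g_m$ of weights $R_1,\dots,R_m$.

Let $n\ge8m$, and take $B=\lfloor n/(8m)\rfloor$ blocks. Multiply the weights of block $j$ by $2^{-jL}$. Identify item $0$ of block $j$ with item $L$ of block $j+1$, which has the same weight. Denote the weight of an item $u$ by $\omega_u$.

Give each item $u$ four coordinates of its own. This uses at most $8mB\le n$ coordinates. Let $v_u\in\mathbb R^n$ equal $\frac12(1,-1,1,-1)$ on these four coordinates and zero elsewhere. Put
$$w=\sum_u\omega_uv_u,\qquad k=2(2L+1+m),$$
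$$Z=\{x\in\{0,1\}^n:\mathbf 1^Tx=k,\ w^Tx=0\},\qquad Q=\operatorname{conv}Z .$$
Let $y_j$ equal $1/2$ on the coordinates of block $j$ and zero elsewhere.

A *relation* of block $j$ is a vector $\rho=\sum_uz_uv_u$, summed over the items of the block, with $z_u\in\{0,\pm1\}$ and $\sum_uz_u\omega_u=0$. For every relation $\rho$ of block $j$,
$$y_j+\rho\in Q.\tag{4}$$
Indeed, $y_j+\rho$ is the midpoint of two points of $Z$. They are obtained by writing $(1,0,0,1)$, respectively $(0,1,1,0)$, on all items of the block with $z_u=0$.

**Lemma 12.** *Fix a block $j$ and $a\in\mathbb Z^n$. Let $D=\max_{x\in Q}a^T(x-y_j)$ and $\tau=a^Tv_L$, where $L$ refers to the item of block $j$. If $0<\tau\le2^{L-2}$, then $D\ge1/2$. If in addition $\tau\ge m/2$, then $D\ge m/1024$.*

**Proof.** Put $b_u=a^Tv_u\in\frac12\mathbb Z$. By (4), $|a^T\rho|\le D$ for every relation $\rho$. For $l=1,\dots,L$, the identity
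$$v_l-2v_{l-1}=(v_l-v_{l-1}-v_{(l-1)'})+(v_{(l-1)'}-v_{l-1})\tag{5}$$
writes the left side as a sum of two relations. If $D<1/2$, then $a$ vanishes on all relations. This gives $\tau=2^Lb_0\ge2^{L-1}$, a contradiction.

A signed sum of relations with disjoint supports is a relation. The second summands in (5) have disjoint supports, and so do the first summands for all $l$ of one parity. Hence $\sum_l|b_l-2b_{l-1}|\le3D$.

Let $e_l=b_l-\tau2^{l-L}$. Then $e_L=0$ and $2e_{l-1}=e_l-(b_l-2b_{l-1})$, so $\sum_l|e_l|\le3D$.

Let $f_i=b_{g_i}-\tau R_i/2^L$. Every subset sum of the $R_i$ is at most $2^L$, and its binary expansion provides a relation. Therefore
$$\Big|\sum_{i\in I}f_i\Big|\le D+\sum_l|e_l|\le4D\qquad\text{for all }I\subseteq\{1,\dots,m\},$$
and so $\sum_i|f_i|\le8D$. On the other hand, $2|f_i|\ge\langle2\tau R_i/2^L\rangle$. If $\tau\ge m/2$, Lemma 11 with $q=2\tau$ gives $16D\ge m/64$. ∎

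**Lemma 13.** *Fix a block $j$, and let $T=m^2/2^{16}$. If a polytope $K\supseteq Q$ meets $Q+\frac14v_L$, then $K^{(T)}$ meets $Q+\frac14v_0$.*

**Proof.** Let $y+\frac14v_L\in K$ with $y\in Q$, and put
$$x(\varepsilon)=\tfrac12(y+y_j)+\varepsilon v_L .$$
By convexity, $x(\varepsilon)\in K$ for $0\le\varepsilon\le1/8$. All closures of $K$ contain $Q$, and hence $x(0)$.

Let $\kappa=m/2048$ and $m2^{-L}\le\varepsilon\le1/(2m)$. We claim that $x((1+1/\kappa)\varepsilon)\in K^{(i)}$ implies $x(\varepsilon)\in K^{(i+1)}$. We must show that $a^Tx(\varepsilon)\le\lfloor\max_{K^{(i)}}a^Tx\rfloor$ for all $a\in\mathbb Z^n$. This is clear if $a^Tx(\varepsilon)\le\max_Qa^Tx$, since that maximum is an integer. Otherwise $\varepsilon\tau>D/2\ge0$, in the notation of Lemma 12. There are two cases.

- If $\tau>2^{L-2}$, then $\varepsilon\tau>m/4\ge\kappa$.
- If $\tau\le2^{L-2}$, then $D\ge1/2$, so $\tau>1/(4\varepsilon)\ge m/2$. Hence $D\ge m/1024$ and $\varepsilon\tau>\kappa$.

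In both cases $a^Tx((1+1/\kappa)\varepsilon)\ge a^Tx(\varepsilon)+1$, which proves the claim.

Start from $\varepsilon=1/(2m)$ and apply the claim $T=\kappa L/4$ times. This is allowed because
$$\frac{(1+1/\kappa)^{-T}}{2m}\ge\frac{2^{-L/2}}{2m}\ge m2^{-L}.$$
By convexity, $K^{(T)}$ then contains
$$x(2^{-L}/4)=\tfrac12\big(y+y_j+\tfrac12\rho\big)+\tfrac14v_0,\qquad\text{where }\rho=\sum_{l=1}^L2^{-l}(v_l-2v_{l-1}).$$
By (5), $\frac12\rho$ is a nonnegative combination of relations whose coefficients sum to less than $1$. So $y_j+\frac12\rho\in Q$ by (4), and the displayed point lies in $Q+\frac14v_0$. ∎

**Theorem 14.** *Let $n\ge2$ and $1\le h\le n$. There is a rational polytope $P\subseteq[0,1]^n$ of Chvátal rank at least $2^{-24}hn$ whose set of integral points is nonempty and has $\lambda,\iota,s\le h$. Consequently, among the polytopes in $[0,1]^n$ that contain an integral point, the largest rank under any one of the conditions $\lambda\le h$, $\iota\le h$, $s\le h$ is $\Theta(hn)$.*

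**Proof.** First let $h<2^{14}$. By [2, Proposition 6], there is a rational polytope $F\subseteq[0,1]^{n-1}$ of rank $n-1$ without integral points. Let $P$ be the convex hull of $F\times\{0\}$ and $[0,1]^{n-1}\times\{1\}$. Then $\lambda=\iota=s=1$, and the rank is at least $n-1\ge 2^{-24}hn$ by Lemma 1.

Now let $h\ge2^{14}$, and let $m$ be the largest power of two with $8m\le h$. In the construction above, put
$$S=Z\cup\{x\in\{0,1\}^n:\mathbf 1^Tx>k\},\qquad P=\operatorname{conv}\big(S\cup\{y_1+\tfrac14v_L\}\big),$$
where $v_L$ belongs to the first block. The additional point lies in the cube and is not integral, so $P\cap\mathbb Z^n=S$. We have $s\le k+1\le4m$. By Lemma 2(b), $\iota\le4m$ and $\lambda\le8m\le h$.

Apply Lemma 13 to the blocks in order. It shows that $P^{(BT)}$ contains a point $x\in Q+\frac14v_0$, where $v_0$ belongs to the last block. This point has $\mathbf 1^Tx=k$ and $w^Tx>0$. Since $P_I\cap\{\mathbf 1^Tx=k\}=Q$, it is not in $P_I$. The rank of $P$ therefore exceeds
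$$BT\ge\frac n{16m}\cdot\frac{m^2}{2^{16}}\ge2^{-24}hn .$$
The matching upper bounds are Theorem 9 and Corollary 10(a). ∎
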